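# A speed limit for online gradient descent in the estimation of diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch estimators of a diffusion coefficient converge at rate $\sqrt n$, even on a fixed time interval. We ask whether online gradient descent can do the same. In correctly specified linear models, we show that it forgets its initial value at most exponentially fast in the time horizon $nh$, however small the sampling step $h$ is. For stationary reversible diffusions, the best exponent $\Lambda$ over non-increasing learning rates is the lowest eigenvalue of a constrained Dirichlet form. The horizon $\Lambda^{-1}\log n$ is a sharp threshold: above it the mean squared error $O(1/n)$ is attained, and below it a power of $n$ is lost. On bounded horizons, a no-arbitrage argument proves inconsistency in a class of scalar models, even with averaging and with learning rates that depend on the true parameter.

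## 1. Introduction

### 1.1. Problem

A solution of the $d$-dimensional stochastic differential equation (SDE)
$$dX_t=b(X_t)\,dt+a(X_t)\,dw_t$$
is observed at times $0,h,\dots,nh$, where $h=h_n\in(0,1]$. The drift is unknown, and $A:=aa^\top$ belongs to a known linear model:
$$A(x)=\Phi(x)\theta^\star,\qquad \Phi(x)\theta:=\sum_{j=1}^p\theta^{(j)}A_j(x).$$
Put $Y_i:=X_{ih}$ and $\Delta_i:=Y_i-Y_{i-1}$. Online gradient descent for the least-squares loss is the recursion
$$\theta_i=\theta_{i-1}+\eta_i\,\Phi(Y_{i-1})^\top\big(h^{-1}\Delta_i\Delta_i^\top-\Phi(Y_{i-1})\theta_{i-1}\big).\tag{1.1}$$

Nakakita (2022, Corollary 4.9) studies a projected and averaged version of (1.1). For $\alpha$-Hölder $a$, its excess risk is at most a multiple of $\log(nh)/\sqrt{nh}+h^{\alpha/2}$, uniformly over a class of SDEs. This bound is governed by the horizon $nh$, as one expects of a result that allows misspecification (Uchida and Yoshida, 2011).

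In a correct model, however, batch estimators converge at rate $\sqrt n$, and they do not need a growing horizon (Genon-Catalot and Jacod, 1993; Jakobsen and Sørensen, 2017). We therefore ask: *how long must the process be observed for online gradient descent to reach the risk $O(1/n)$?*

### 1.2. Literature review

**1.2.1. Online estimation of SDEs.** Sirignano and Spiliopoulos (2017) and Bhudisaksang and Cartea (2021) analyse gradient methods with continuous observations over long horizons. Nakakita (2022) treats discrete observations by extending the ergodic mirror descent of Duchi et al. (2012). We know of no earlier risk bound of order $1/n$ for (1.1), and of no lower bound on the horizon it requires.

**1.2.2. Gradient methods with Markovian regressors.** Exponential stability for small learning rates is well studied; see Delyon and Juditsky (1999), Aguech et al. (2000) and Durmus et al. (2021). Our Propositions 2.2 and 3.2 adapt ideas from these works so that the constants are uniform as $h\to0$.

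The closest earlier result is due to Bresler et al. (2020). For isotropic Gaussian autoregressive regressors and a constant learning rate, they show that the decay of the initial error is limited by the mixing time. Their bound gives the order of the exponent for that design. We treat general elliptic diffusions, general basis functions and varying learning rates, and we find the exact exponent in the reversible case.

**1.2.3. High-gain limits.** Chitour et al. (2020) show that large gains slow down degenerate gradient flows in the worst case over deterministic signals. Restricted quadratic forms also arise as limits of frequent projections in quantum Zeno dynamics (Exner and Ichinose, 2005). Our exponent is an eigenvalue of a form of this kind.

### 1.3. Contributions

Let $H:=\Phi^\top\Phi$, normalised so that $H\preceq I$. Suppose that $p>d(d+1)/2$, so that $H(x)$ is singular for every $x$. Let $\mathcal R_n(\eta)$ be the mean squared error of $\theta_n$, maximised over initial values within distance one of $\theta^\star$.

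**(i) Two-sided uniform bounds** (Theorem 4.1). An explicit schedule satisfies
$$\mathcal R_n\le C\big(e^{-nh/C}+n^{-1}+h^{1+\beta}\big),$$
where $\beta$ is the Hölder exponent of $b$. For an open dense set of starting points, all predictable learning rates in $[0,1]$ satisfy $\mathcal R_n\ge e^{-Cnh}$.

**(ii) The sharp threshold** (Theorem 4.2 and Corollary 4.3). This is our main result. Let $X$ be stationary and reversible with invariant law $\Pi$; reversibility is automatic when $d=1$. Define
$$\Lambda:=\inf\Big\{\frac12\sum_{j,k}\int\langle A\nabla S_{jk},\nabla S_{jk}\rangle\,d\Pi\ :\ \int|S|^2d\Pi=1,\ \ HS=0\ \text{a.e.}\Big\},\tag{1.2}$$
where $S$ ranges over Sobolev functions with values in the symmetric $p\times p$ matrices. If $nh/\log n\to\tau<\infty$, then
$$\inf_\eta\mathcal R_n(\eta)=\begin{cases}n^{-\Lambda\tau+o(1)},&\Lambda\tau\le1,\\ O(1/n),&\Lambda\tau>1.\end{cases}$$
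The infimum is over deterministic non-increasing schedules in $[0,1]$.

**(iii) Inconsistency on bounded horizons** (Theorem 4.4). For a class of scalar models, gradient methods with bounded iterates are inconsistent when $nh$ is bounded. The learning rates may have any size and sign, and may depend on $\theta^\star$.

Table 1 shows that the loss below the threshold is caused by the algorithm.

*Table 1. Mean squared errors in the model of Section 4.3, when $nh=\tau\log n$.*

| Method | $\Lambda\tau<1$ | $\Lambda\tau>1$ |
|---|---|---|
| Batch least squares (Proposition 4.5) | $O(1/n)$ | $O(1/n)$ |
| Averaged descent, upper bound of Nakakita (2022) | $(\log n)^{-1/2+o(1)}$ | $(\log n)^{-1/2+o(1)}$ |
| Recursion (1.1), best non-increasing schedule | $n^{-\Lambda\tau+o(1)}$ | $O(1/n)$ |

### 1.4. Outline

Section 2 reduces the risk to a product of random matrices. Section 3 bounds this product from both sides. Section 4 contains the statistical results, and Section 5 discusses their scope.

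### 1.5. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The adjoint $\Phi^\top$ is taken for the Frobenius inner product. The generator and the semigroup of $X$ are $\mathcal L$ and $P_t$, and $\mathcal F_i:=\sigma(Y_0,\dots,Y_i)$.

The letter $C$ denotes a positive constant that may change between occurrences. It never depends on $n$ or $h$.

## 2. Online gradient descent for diffusion coefficients

### 2.1. Motivation

Let $d=1$ and $p=2$. Write $\Phi(x)\theta=\langle g(x),\theta\rangle$ with $g=|g|(\cos\phi,\sin\phi)$. Ignore the noise, and let each step fit the current observation exactly. The error is then projected successively onto the lines $g(Y_i)^\perp$.

After the first projection, the remaining steps multiply its squared length by
$$\prod_i\cos^2\big(\phi(Y_i)-\phi(Y_{i-1})\big).$$
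If $nh=T$ is fixed and $n\to\infty$, this product converges in probability to $\exp\big(-\int_0^T(A\phi'^2)(X_t)\,dt\big)$, which is positive. Consecutive regressors are so nearly parallel that infinitely many steps achieve only a finite contraction. This computation is not used below, but it shows where the obstruction lies.

### 2.2. Assumptions and the key decomposition

Fix $\alpha,\beta\in(0,1]$ and $\gamma,\kappa_0,\kappa_1,\varkappa_1>0$. The following conditions are in force throughout.

**(S)** For all $x,y\in\mathbf R^d$,
$$\kappa_0^{-1}I\preceq A(x)\preceq\kappa_0I,\qquad |a(x)-a(y)|\le\kappa_0|x-y|^\alpha,\qquad |b(0)|\le\kappa_1,$$
$$|b(x)-b(y)|\le\kappa_1\big(|x-y|^\beta\vee|x-y|\big),\qquad\langle b(x),x\rangle\le-\varkappa_1^{-1}|x|^{1+\gamma}+\varkappa_1.$$

**(M)** The symmetric-matrix-valued functions $A_1,\dots,A_p$ are linearly independent and of class $C_b^2$, and $H=\Phi^\top\Phi\preceq I$.

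The last inequality is a normalisation, obtained by multiplying $\Phi$ by a constant. Let $\mathcal S$ be the class of pairs $(a,b)$ that satisfy (S) and $A=\Phi\theta^\star$ for some $\theta^\star$. The process starts either from a point $x$ or from its invariant law $\Pi$.

Put $V_\nu(x):=\exp(\nu\sqrt{1+|x|^2})$. We use four facts, whose constants are uniform over $\mathcal S$.

* **(E1)** For every $\nu>0$, $P_tV_\nu\le e^{-t/C}V_\nu+C$. In particular, $\Pi V_\nu\le C$.
* **(E2)** For some $\nu>0$, $\|P_t(x,\cdot)-\Pi\|_{\rm TV}\le Ce^{-t/C}V_\nu(x)$.
* **(E3)** The transition density satisfies $p_t\le C(t\wedge1)^{-d/2}$, and $p_1$ is bounded away from zero on compact sets.
* **(E4)** For $q>0$ and $t\le1$, $\mathbf E_y|X_t-y|^q\le Ct^{q/2}(1+|y|^q)$.

These are Proposition 3.4, Theorem 3.6, Theorem 3.1 with Lemma 3.2, and Lemma B.2 of Nakakita (2022). The density bounds are due to Menozzi et al. (2021).

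By (M), $\int_DH\,dx$ is positive definite for some ball $D$. By (E1) and (E3), the density of $\Pi$ is uniformly bounded below on $D$. Hence there is $\chi\in(0,1]$ such that
$$\bar H:=\int H\,d\Pi\succeq\chi I\quad\text{for all }(a,b)\in\mathcal S.\tag{2.1}$$

We call the learning rates *admissible* if each $\eta_i$ is a $[0,1]$-valued Borel function of $Y_0,\dots,Y_{i-1}$. These functions may depend on $n,h,a,b$, but not on $\theta_0$. Set
$$B_i:=I-\eta_iH(Y_{i-1}),\qquad M_{k,l}:=B_l\cdots B_{k+1},\qquad \sigma_l:=\eta_1+\dots+\eta_l,$$
$$\xi_i:=\Phi(Y_{i-1})^\top\big(h^{-1}\Delta_i\Delta_i^\top-A(Y_{i-1})\big).$$
Then $\|B_i\|\le1$, and (1.1) becomes
$$\theta_n-\theta^\star=M_{0,n}(\theta_0-\theta^\star)+u_n,\qquad u_0=0,\quad u_i=B_iu_{i-1}+\eta_i\xi_i.$$

Define
$$\mathcal R_n(\eta):=\sup_{|\theta_0-\theta^\star|\le1}\mathbf E|\theta_n-\theta^\star|^2.$$
Since $u_n$ does not depend on $\theta_0$, averaging over $\theta_0=\theta^\star\pm v$ gives the middle inequality in
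$$\frac1p\mathbf E|M_{0,n}|^2\le\sup_{|v|=1}\mathbf E|M_{0,n}v|^2\le\mathcal R_n(\eta)\le2\mathbf E\|M_{0,n}\|^2+2\mathbf E|u_n|^2.\tag{2.2}$$

### 2.3. Convergence in mean square

The next lemma is proved in the Appendix.

**Lemma 2.1.** *For every $q\ge1$, uniformly over $i$ and $\mathcal S$,*
$$\|\xi_i\|_q\le C,\qquad\|\mathbf E[\xi_i\mid\mathcal F_{i-1}]\|_q\le Ch^{(1+\beta)/2}.$$

Our schedule is constant at first and decreases during the last part of the sample. For $\Gamma h\le1$ and $\varepsilon\in(0,1/2]$, let
$$\eta_i^{\Gamma,\varepsilon}:=\Big(\frac1{\Gamma h}+\varepsilon(i-m)_+\Big)^{-1},\qquad m:=\lfloor(1-\varepsilon)n\rfloor.\tag{2.3}$$

**Proposition 2.2.** *Let $\eta=\eta^{\Gamma,\varepsilon}$. Suppose that, for some $\mu\ge4\varepsilon$ and all $k\le l\le n$,*
$$\mathbf E\|M_{k,l}\|^2\le C_0e^{-\mu(\sigma_l-\sigma_k)}.\tag{2.4}$$
*Then*
$$\mathcal R_n(\eta)\le C\big(e^{-\mu\Gamma(1-\varepsilon)nh}+n^{-1}+h^{1+\beta}\big),$$
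*where $C$ depends only on $C_0,\mu,\varepsilon$ and the constants of Lemma 2.1.*

*Proof.* We have $\sigma_n\ge\Gamma(1-\varepsilon)nh-1$ and $\eta_n\le1/(\varepsilon^2n)$. By (2.2), it suffices to prove $\|u_n\|_2\le C(\sqrt{\eta_n}+h^{(1+\beta)/2})$.

Since $\eta_i/\eta_{i+1}\le1+\varepsilon\eta_i$ and $\eta_i\le1$, we have, for $k\le l$ and $r>0$,
$$\eta_k\le\eta_le^{\varepsilon(1+\sigma_l-\sigma_k)},\qquad\sum_{k\le l}\eta_ke^{-r(\sigma_l-\sigma_k)}\le\frac{e^r}r.\tag{2.5}$$
Let $J_0=0$ and $J_i=(1-\eta_i)J_{i-1}+\eta_i\xi_i$. Split each $\xi_i$ into its conditional mean and a martingale difference. Burkholder's inequality, Lemma 2.1 and (2.5) give
$$\|J_l\|_4\le C\Big(\sum_{k\le l}\eta_k^2e^{-2(\sigma_l-\sigma_k)}\Big)^{1/2}+Ch^{(1+\beta)/2}\le C\big(\sqrt{\eta_l}+h^{(1+\beta)/2}\big).$$

Subtracting the recursions for $u_i$ and $J_i$ yields
$$u_n-J_n=\sum_{k\le n}\eta_kM_{k,n}\big(I-H(Y_{k-1})\big)J_{k-1}.$$
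We have $\mathbf E\|M_{k,n}\|^4\le\mathbf E\|M_{k,n}\|^2$ and $\eta_{k-1}\le2\eta_k$. Hölder's inequality therefore gives
$$\|u_n-J_n\|_2\le C\sum_{k\le n}\eta_ke^{-\mu(\sigma_n-\sigma_k)/4}\big(\sqrt{\eta_k}+h^{(1+\beta)/2}\big).$$
Since $\varepsilon/2\le\mu/8$, another use of (2.5) finishes the proof. ∎

## 3. Forgetting of the initial value along diffusion paths

### 3.1. A lower bound for predictable learning rates

Call $x$ *regular* if $H$ has constant rank less than $p$ near $x$. If $p>d(d+1)/2$, the regular points form an open dense set. If $d=1$ and $p\ge2$, every point is regular, because $A=\Phi\theta^\star>0$ forces $H$ to have rank one.

**Proposition 3.1.** *Let $x$ be regular, and let $v_0$ be a unit vector in $\ker H(x)$. There is $C$ such that*
$$\mathbf E_x|M_{0,n}v_0|^2\ge e^{-Cnh}$$
*for all $(a,b)\in\mathcal S$, all $n$ and $h$, and all admissible learning rates.*

*Proof.* Let $N(y)$ be the orthogonal projection onto $\ker H(y)$. It is of class $C^2$ near $x$. Put $N_0:=N(x)$, and let $\omega$ be the smallest positive eigenvalue of $H(x)$. Inside that neighbourhood, choose a closed ball $D$ with centre $x$ and radius $\delta$ on which
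$$\|H(y)-H(x)\|\le\omega/4,\qquad\|N(y)-N_0\|\le1/4.$$

**(Step 1)** Consider the cone $\mathcal C:=\{v:|(I-N_0)v|\le|N_0v|\}$. Let $v\in\mathcal C$, $y\in D$, $\eta\in[0,1]$ and $v':=(I-\eta H(y))v$. Since $|v|\le2|N_0v|$, the distance from $v'$ to $(I-\eta H(x))v$ is at most $\eta\omega|N_0v|/2$. Hence
$$|(I-N_0)v'|\le(1-\eta\omega/2)|N_0v|\le|N_0v'|,$$
so $v'\in\mathcal C$. We also have $|N(y)v|\ge|v|/4$.

**(Step 2)** For $v\in\mathcal C$, let $\psi(y):=(\delta^2-|y-x|^2)_+$ and $f_v(y):=\psi(y)^3|N(y)v|^2$. This is a $C^2$ function supported in $D$.

On $D$, the first two derivatives of $|Nv|^2$ are bounded by $C|Nv|^2$, by Step 1. Also $\langle A\nabla\psi,\nabla\psi\rangle\ge4\kappa_0^{-1}(\delta^2-\psi)$ in the interior of $D$. Therefore
$$\mathcal Lf_v\ge|Nv|^2\,\psi\,\big(12\kappa_0^{-1}\delta^2-C\psi\big)\ge-C'f_v,$$
where we used $C\psi\le12\kappa_0^{-1}\delta^2+C'\psi^2$. Itô's formula gives $P_hf_v\ge e^{-C'h}f_v$, with $C'$ independent of $v\in\mathcal C$ and $(a,b)\in\mathcal S$.

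**(Step 3)** Let $v_i:=M_{0,i}v_0$ and $E_i:=\{Y_0,\dots,Y_i\in D\}$. The vector $v_i$ is $\mathcal F_{i-1}$-measurable, and it lies in $\mathcal C$ on $E_{i-1}$. Since $NH=0$, we have $f_{v_i}(Y_{i-1})=f_{v_{i-1}}(Y_{i-1})$. Thus
$$\mathbf E_x[1_{E_i}f_{v_i}(Y_i)]=\mathbf E_x[1_{E_{i-1}}P_hf_{v_i}(Y_{i-1})]\ge e^{-C'h}\,\mathbf E_x[1_{E_{i-1}}f_{v_{i-1}}(Y_{i-1})].$$
Iterate, and use $f_{v_0}(x)=\delta^6$ and $f_{v_n}\le\delta^6|v_n|^2$. ∎

*Remark 1.* If $\dim\ker H(x)=1$, the same bound holds for $\sum_iw_iM_{0,i}v_0$ with any deterministic probability weights $w_i$. Indeed, Step 1 then preserves the convex cone $\mathcal C\cap\{\langle\cdot,v_0\rangle\ge0\}$, and Step 3 applies to $\hat v_k:=\sum_iw_iv_{i\wedge k}$.

### 3.2. Simultaneous stability for small learning rates

**Proposition 3.2.** *There is $\Gamma\in(0,1]$ such that (2.4) holds with $\mu=\chi/2$ for all deterministic rates in $[0,\Gamma h]$. For each starting point, $C_0$ is uniform over $\mathcal S$ and $h$.*

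*Proof.* Let $V=V_\nu$ be as in (E2), and put $\|F\|_V:=\sup|F|/V$ for matrix-valued $F$. Apply (E1) to $V$ and $V^2$, and combine it with (E2) and the Cauchy–Schwarz inequality. This gives
$$\int V\,d|P_t(x,\cdot)-\Pi|\le\min\big\{e^{-t/C}V(x)+C,\ Ce^{-t/C}V(x)^{3/2}\big\}.$$
Use the first bound where $V(x)\ge8C$ and the second elsewhere. We obtain $t_0$ such that $\|P_tF\|_V\le\|F\|_V/4$ whenever $t\ge t_0$ and $\Pi F=0$.

Consider a block of $L:=\lceil t_0/h\rceil$ steps, with product $M:=M_{k,k+L}$. Its total learning rate $\varsigma:=\sigma_{k+L}-\sigma_k$ is at most $\Gamma(t_0+1)$, which we take to be small. Define
$$\mathcal TF(y):=\mathbf E[M^\top F(Y_{k+L})M\mid Y_k=y].$$
We have $\|M-I\|\le\varsigma$ and $\|M-I+\sum_j\eta_jH(Y_{j-1})\|\le\varsigma^2$, where the sum runs over the block. Hence $\|\mathcal TF-P_{Lh}F\|_V\le C\varsigma\|F\|_V$. For a constant $F_0$ we also get
$$\Pi\mathcal TF_0=F_0-\varsigma(\bar HF_0+F_0\bar H)+O(\varsigma^2|F_0|).$$

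Write $F=F_0+F_1$ with $F_0=\Pi F$. By (2.1), there is $C_1$ such that, for small $\varsigma$,
$$|\Pi\mathcal TF|\le(1-\chi\varsigma)|F_0|+C_1\varsigma\|F_1\|_V,$$
$$\|\mathcal TF-\Pi\mathcal TF\|_V\le C_1\varsigma|F_0|+(\tfrac14+C_1\varsigma)\|F_1\|_V.$$
If $\Gamma$ is small enough, $\mathcal T$ therefore contracts the norm $|F_0|+\frac{\chi}{2C_1}\|F_1\|_V$ by the factor $1-\chi\varsigma/2$. This norm is equivalent to $\|\cdot\|_V$.

Now split $M_{k,l}$ into blocks. Discard the last incomplete block, which is a contraction and has total learning rate at most one. Composing the block operators and applying them to $F=I$ gives
$$\mathbf E\|M_{k,l}\|^2\le Ce^{-\chi(\sigma_l-\sigma_k)/2}\,\mathbf EV(Y_k).$$
The last expectation is bounded by (E1). ∎

### 3.3. The exact exponent for reversible diffusions

In this subsection $(a,b)$ is fixed, and constants may depend on it. We assume:

**(R)** $b=(2\pi)^{-1}\operatorname{div}(A\pi)$ for a positive $C^1$ probability density $\pi$, and $X_0\sim\Pi=\pi\,dx$.

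For $d=1$, the first condition always holds, with $\pi\propto A^{-1}\exp(2\int b/A)$.

Under (R), $P_t$ is the self-adjoint semigroup of the form $\mathcal E(f)=\frac12\int\langle A\nabla f,\nabla f\rangle\,d\Pi$. Its domain is the weighted Sobolev space $W^{1,2}(\Pi)$, in which $C_c^\infty$ is dense. Indeed, the diffusion associated with this regular Dirichlet form (Fukushima et al., 2011) solves the martingale problem for $\mathcal L$, and that problem is well posed.

Let $\mathcal H$ be the $L^2(\Pi)$ space of functions with values in the symmetric $p\times p$ matrices. The semigroup acts entrywise, and $\mathcal E$ is summed over the entries.

**Lemma 3.3.** *Let $\lambda>0$.*

*(i) Suppose that $h_k\to0$, $\|F_k\|_{\mathcal H}=1$ and $\langle F_k,(I-P_{h_k})F_k\rangle\le\lambda h_k$. Then a subsequence converges in $\mathcal H$ to some $F$ with $\mathcal E(F)\le\lambda$.*

*(ii) There are $c,h_0>0$ such that, if $h\le h_0$ and $\langle F,P_hF\rangle\ge(1-\lambda h)\|F\|_{\mathcal H}^2$, then $\int|F|\,d\Pi\ge c\|F\|_{\mathcal H}$.*

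*(iii) We have $\Lambda>0$. If a regular point exists, then $\Lambda<\infty$.*

*Proof.* Let $U:=\sqrt{1+|x|^2}$. Since $\gamma>0$, $-\mathcal LU\to\infty$ at infinity. For $f\in C_c^\infty$, integration by parts gives
$$\int(-\mathcal LU)f^2\,d\Pi=\int f\langle A\nabla U,\nabla f\rangle\,d\Pi\le C\|f\|_{L^2(\Pi)}\mathcal E(f)^{1/2}.$$
Together with Rellich's theorem, this shows that $W^{1,2}(\Pi)$ embeds compactly in $L^2(\Pi)$. Thus $-\mathcal L$ has an orthonormal eigenbasis in $\mathcal H$, with eigenvalues $\ell_j\uparrow\infty$.

In this basis, the assumption of (i) reads $\sum_jh_k^{-1}(1-e^{-h_k\ell_j})F_{k,j}^2\le\lambda$. Hence $\limsup_k\sum_{j\ge J}F_{k,j}^2\le\lambda/\ell_J$, which gives relative compactness. Fatou's lemma gives $\mathcal E(F)\le\lambda$.

If (ii) failed, (i) would produce a limit with $\mathcal H$-norm one and $L^1$ norm zero.

If the infimum (1.2) is finite, it is attained by compactness. A minimiser with zero energy would be a nonzero constant with $\bar HS=0$, contradicting (2.1). At a regular point, a multiple of the function $\psi N$ from the proof of Proposition 3.1 is feasible in (1.2). ∎

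For $\eta\in[0,1]$, define self-adjoint operators on $\mathcal H$ by
$$K_\eta F:=(I-\eta H)F(I-\eta H),\qquad\mathsf T_\eta:=P_{h/2}K_\eta P_{h/2}.$$
Let $\omega_j\in[0,1]$ be the eigenvalues of $H(y)$. In an eigenbasis, $K_\eta$ multiplies the $(j,k)$ entry of $F(y)$ by $(1-\eta\omega_j)(1-\eta\omega_k)$. This factor is nonnegative, non-increasing and convex in $\eta$, and it is at most $1-\eta\omega_j$. Consequently, for $t\in[0,1]$,
$$0\preceq\mathsf T_\eta\preceq\mathsf T_{t\eta}\preceq(1-t)P_h+t\mathsf T_\eta\preceq P_h,\tag{3.1}$$
$$\langle F,(I-K_\eta)F\rangle\ge\eta\int|H^{1/2}F|^2\,d\Pi.\tag{3.2}$$

By reversibility, the conditional law of $X_{t-s}$ given $X_t=y$ is $P_s(y,\cdot)$. For deterministic rates and $k<l$, the Markov property and induction on $l$ therefore give
$$\mathbf E\big[M_{k,l}F(Y_k)M_{k,l}^\top\,\big|\,X_{(l-1/2)h}=\cdot\,\big]=\mathsf T_{\eta_l}\cdots\mathsf T_{\eta_{k+2}}P_{h/2}K_{\eta_{k+1}}F.\tag{3.3}$$

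**Proposition 3.4.** *Let $0<\lambda<\Lambda$. There are $\Gamma>0$ and $h_0\in(0,1/\Gamma]$ such that (2.4) holds with $C_0=p$ and $\mu=\lambda/\Gamma$, for all $h\le h_0$ and all deterministic rates in $[0,\Gamma h]$.*

*Proof.* We claim that, for some $\Gamma$, $\|\mathsf T_{\Gamma h}\|\le1-\lambda h$ for all small $h$. Suppose not. Taking $\Gamma=k$, we find $h_k\le1/k$ and unit vectors $F_k$ such that, with $G_k:=P_{h_k/2}F_k$,
$$\langle F_k,(I-P_{h_k})F_k\rangle+\langle G_k,(I-K_{kh_k})G_k\rangle<\lambda h_k.$$
Both terms are nonnegative. By Lemma 3.3(i), along a subsequence $F_k\to F$ with $\|F\|_{\mathcal H}=1$ and $\mathcal E(F)\le\lambda$. Then $G_k\to F$ as well.

By (3.2), $\int|H^{1/2}G_k|^2\,d\Pi\le\lambda/k$. Hence $HF=0$, which contradicts $\lambda<\Lambda$ and proves the claim.

For $\eta\le\Gamma h$, (3.1) now gives $\|\mathsf T_\eta\|\le1-\lambda\eta/\Gamma$. Taking $F=I$ in (3.3), we conclude that
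$$\mathbf E|M_{k,l}|^2=\langle I,\mathsf T_{\eta_l}\cdots\mathsf T_{\eta_{k+1}}I\rangle\le pe^{-\lambda(\sigma_l-\sigma_k)/\Gamma}.\qquad∎$$

The converse must hold for all schedules at once, and the operators $\mathsf T_{\eta_i}$ do not commute. We use a discrete form of the logarithmic convexity argument of Agmon and Nirenberg (1967).

**Proposition 3.5.** *Let $\lambda>\Lambda$. There are $c,h_0>0$ such that*
$$\mathbf E\|M_{0,n}\|^2\ge ce^{-\lambda nh}$$
*for all $h\le h_0$, all $n$, and all deterministic $1\ge\eta_1\ge\dots\ge\eta_n\ge0$.*

*Proof.* Choose $S$ feasible in (1.2) with $\mathcal E(S)<\lambda$. We may take $S$ bounded. Indeed, the truncation $S\min(1,R/|S|)$ preserves $HS=0$, does not increase the energy, and converges to $S$ in $\mathcal H$ as $R\to\infty$.

Put $\eta_{n+1}:=\eta_n$, and define
$$F_1:=P_{h/2}S,\qquad F_{i+1}:=\mathsf T_{\eta_{i+1}}F_i,\qquad\rho_i:=\frac{\langle F_i,\mathsf T_{\eta_{i+1}}F_i\rangle}{\|F_i\|_{\mathcal H}^2}.$$

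**(Step 1)** Jensen's inequality for the spectral measure of $S$ gives $\|F_1\|_{\mathcal H}^2=\langle S,P_hS\rangle\ge e^{-\lambda h}$. Since $K_\eta\succeq0$ and $K_\eta S=S$, we have $\langle G,K_\eta G\rangle\ge\langle G,S\rangle^2$ for every $G\in\mathcal H$. Taking $G=P_hS$ yields
$$\rho_1\ge\langle S,P_hS\rangle\ge e^{-\lambda h}.$$

**(Step 2)** The moments $m_j:=\langle F_i,\mathsf T_{\eta_{i+1}}^jF_i\rangle$ of a nonnegative operator form a log-convex sequence. Hence $m_2/m_0\ge(m_1/m_0)^2$ and $m_3/m_2\ge m_1/m_0$. Because the rates are non-increasing, (3.1) gives $\mathsf T_{\eta_{i+2}}\succeq\mathsf T_{\eta_{i+1}}$. Therefore, for $i<n$,
$$\|F_{i+1}\|_{\mathcal H}\ge\rho_i\|F_i\|_{\mathcal H},\qquad\rho_{i+1}\ge m_3/m_2\ge\rho_i.$$
By induction, $\|F_n\|_{\mathcal H}\ge e^{-\lambda nh}$ and $\rho_n\ge e^{-\lambda h}$.

**(Step 3)** Since $\mathsf T_\eta\preceq P_h$, the bound on $\rho_n$ allows us to apply Lemma 3.3(ii) to $F_n$. By (3.3), $F_n$ is a conditional expectation of $M_{0,n}S(Y_0)M_{0,n}^\top$. Hence
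$$ce^{-\lambda nh}\le\int|F_n|\,d\Pi\le\sup|S|\cdot\mathbf E\|M_{0,n}\|^2.\qquad∎$$

## 4. Estimation of diffusion coefficients

### 4.1. Main results on growing horizons

**Theorem 4.1.** *Let $X_0=x$.*

*(i) There are $\Gamma,\varepsilon,C>0$ such that, for all $n$ and $h$,*
$$\sup_{(a,b)\in\mathcal S}\mathcal R_n(\eta^{\Gamma,\varepsilon})\le C\big(e^{-nh/C}+n^{-1}+h^{1+\beta}\big).$$

*(ii) If $x$ is regular, there is $C$ such that, for all $n$ and $h$,*
$$\inf_{(a,b)\in\mathcal S}\ \inf_{\eta\ \mathrm{admissible}}\mathcal R_n(\eta)\ge e^{-Cnh}.$$

*Proof.* For (i), combine Propositions 3.2 and 2.2 with $\varepsilon=\chi/8$. For (ii), combine Proposition 3.1 and (2.2). ∎

Let $\mathcal R_n^*$ be the infimum of $\mathcal R_n(\eta)$ over deterministic non-increasing schedules in $[0,1]$.

**Theorem 4.2.** *Assume (R), and suppose that a regular point exists. Let $0<\lambda_-<\Lambda<\lambda_+$. There are $C,h_0>0$ such that, for all $n$ and all $h\le h_0$,*
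$$C^{-1}e^{-\lambda_+nh}\le\mathcal R_n^*\le C\big(e^{-\lambda_-nh}+n^{-1}+h^{1+\beta}\big).$$
*The upper bound holds for the schedule (2.3), with $\Gamma$ and $\varepsilon$ independent of $n$ and $h$.*

*Proof.* The lower bound follows from Proposition 3.5 and (2.2). For the upper bound, choose $\lambda\in(\lambda_-,\Lambda)$ and take $\Gamma$ from Proposition 3.4. Then choose $\varepsilon\le\min\{1/2,\lambda/(4\Gamma)\}$ with $(1-\varepsilon)\lambda\ge\lambda_-$, and apply Proposition 2.2. ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $nh_n/\log n\to\tau\in[0,\infty)$.*

*(i) If $\Lambda\tau\le1$, then $\mathcal R_n^*=n^{-\Lambda\tau+o(1)}$.*

*(ii) If $\Lambda\tau>1$, then $\mathcal R_n^*=O(1/n)$.*

*Proof.* Here $h_n^{1+\beta}=o(1/n)$. Take $\lambda_\pm$ arbitrarily close to $\Lambda$. ∎

*Remark 2 (Projection).* Nakakita (2022) projects the iterates onto a compact convex set $\Theta$. Suppose that $\Theta$ contains the ball of radius two around $\theta^\star$. Suppose also that the rates are deterministic and that $(1+nh)\sum_i\eta_i^2\le n^{-r}$ for some $r>0$. When $nh=O(\log n)$, this covers (2.3) and the rates $\eta\sqrt{h/i}$ of that paper. Then the projection changes $\mathcal R_n$ by $o(1/n)$.

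To see this, sum the inequalities
$$|u_i|^2\le|u_{i-1}|^2+2\eta_i\langle B_iu_{i-1},\xi_i\rangle+\eta_i^2|\xi_i|^2.$$
For $q\ge4$ and $Z:=\|\max_i|u_i|\|_q$, Burkholder's inequality and Lemma 2.1 give
$$Z^2\le CZ\Big\{\Big(\sum\eta_i^2\Big)^{1/2}+h^{1/2}\sum\eta_i\Big\}+C\sum\eta_i^2.$$
Hence $Z^2\le Cn^{-r}$, and $\mathbf P(\max_i|u_i|>1)$ decays faster than any power of $n$. Outside this event the projection is never active. On it, the Cauchy–Schwarz inequality bounds the contribution to either risk.

### 4.2. Bounded horizons and arbitrary learning rates

Let $d=1$, $X_0=x$ and $\Phi(y)\theta=\langle g(y),\theta\rangle$. We assume that the model contains two functions with a monotone ratio.

**(N)** There are $z,z'\in\mathbf R^p$ and $s\in C^2(\mathbf R)$ such that $\langle g,z'\rangle=s\langle g,z\rangle$, $0<s'\le C$ and $|s''|\le Cs'$.

Starting from a fixed $\vartheta_0$, consider any recursion
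$$\vartheta_i=\vartheta_{i-1}+c_{i,n}\big(Y_0,\dots,Y_{i-1},|\Delta_i|\big)\,g(Y_{i-1}).\tag{4.1}$$
The real Borel functions $c_{i,n}$ may depend on $\vartheta_0$, $\theta^\star$ and $b$. This covers gradient descent for the least-squares loss and for the Gaussian quasi-likelihood based on $\Delta_i^2$, with arbitrary predictable learning rates.

**Theorem 4.4.** *Assume (N), $\sup_nnh_n<\infty$ and $\langle z'-s(x)z,\vartheta_0-\theta^\star\rangle\ne0$. Suppose that $\mathbf P(\max_{i\le n}|\vartheta_i-\theta^\star|>R)\to0$ for some $R$. Then, for any deterministic probability weights $w_{i,n}$, the estimator $\sum_{i\le n}w_{i,n}\vartheta_i$ does not converge to $\theta^\star$ in probability.*

The proof reads the error as a self-financing portfolio in an asset with price $s(Y_i)$. A consistent method would turn nonzero wealth into zero wealth with probability tending to one. We exclude this with a contiguous martingale measure, a device from arbitrage theory (Harrison and Kreps, 1979; Kabanov and Kramkov, 1998).

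*Proof.* The sequence $k\mapsto\sum_iw_{i,n}\vartheta_{i\wedge k}$ satisfies the same assumptions as $\vartheta_k$. It therefore suffices to consider the last iterate. Suppose that $\vartheta_n\to\theta^\star$ in probability, and put $T:=\sup_nnh_n$.

**(Step 1)** Define
$$W_i:=\langle z'-s(Y_i)z,\vartheta_i-\theta^\star\rangle,\qquad U_i:=\langle z,\vartheta_i-\theta^\star\rangle.$$
Since $z'-s(Y_{i-1})z$ is orthogonal to $g(Y_{i-1})$, we have $W_i-W_{i-1}=-U_i\big(s(Y_i)-s(Y_{i-1})\big)$. Let
$$\widetilde W_n:=W_0-\sum_{i\le n}U_i1_{\{|U_i|\le R|z|\}}\big(s(Y_i)-s(Y_{i-1})\big).$$
Then $\widetilde W_n=W_n$ with probability tending to one. As $Y_n$ is tight, $\widetilde W_n\to0$ in $\mathbf P$-probability.

**(Step 2)** Fix $y$, and let $\varphi$ be the $N(0,A(y)h)$ density. Put
$$r(\delta):=|s(y+\delta)-s(y)|,\qquad\epsilon(\delta):=\frac{r(-\delta)-r(\delta)}{r(-\delta)+r(\delta)},\qquad q:=(1+\epsilon)\varphi.$$
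The function $\epsilon$ is odd and bounded by one, so $q$ is a probability density. Since $\log s'$ is Lipschitz, $|\epsilon(\delta)|\le C|\delta|$.

Let $\mathbf Q_n$ be the law of the Markov chain that starts at $x$ and whose increment from $y$ has density $q$. The function $(1+\epsilon)r$ is even and $s$ is increasing. Hence, under $\mathbf Q_n$, the increment $s(Y_i)-s(Y_{i-1})$ is centred given $\mathcal F_{i-1}$ and $|\Delta_i|$. These variables determine $U_i$. Therefore
$$\mathbf E_{\mathbf Q_n}\widetilde W_n=W_0,\qquad\mathbf E_{\mathbf Q_n}\widetilde W_n^2\le W_0^2+CR^2T.\tag{4.2}$$

**(Step 3)** We may take $a=\sqrt A$, which is in $C_b^2$ and bounded away from zero. Let $\mathbf P^0$ be the law of the SDE with drift $aa'/2$ in place of $b$. By Girsanov's theorem, $\mathbf P^0$ and $\mathbf P$ are equivalent on $[0,T]$. Thus $\widetilde W_n\to0$ in $\mathbf P^0$-probability.

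If $\zeta'=1/a$, then $\zeta(X)$ is a Brownian motion under $\mathbf P^0$. The density $p^0$ of an increment from $y$ therefore satisfies
$$\log\frac{q}{p^0}(\delta)=\log(1+\epsilon(\delta))+\log\frac{a(y+\delta)}{a(y)}+\frac1{2h}\Big\{\big(\zeta(y+\delta)-\zeta(y)\big)^2-\frac{\delta^2}{A(y)}\Big\}.$$
By Taylor's formula, the right-hand side is at most
$$\epsilon(\delta)+k_1\delta+k_3\delta^3/h+C(\delta^2+\delta^4/h),$$
where $k_1$ and $k_3$ are bounded functions of $y$. Integrate against $(1+\epsilon)\varphi$. The odd terms contribute only through their products with $\epsilon$, so $\int q\log(q/p^0)\le Ch$ uniformly in $y$.

By the chain rule, the relative entropy of $\mathbf Q_n$ with respect to the $\mathbf P^0$-law of $(Y_0,\dots,Y_n)$ is at most $CT$. Every event $E\in\mathcal F_n$ thus satisfies
$$\mathbf Q_n(E)\log\frac1{\mathbf P^0(E)}\le CT+\log2.$$
It follows that $\widetilde W_n\to0$ in $\mathbf Q_n$-probability. By (4.2) and uniform integrability, $W_0=0$. This contradicts the assumption. ∎

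### 4.3. A two-parameter model

Let $d=1$, $p=2$ and $g=|g|(\cos\phi,\sin\phi)$. The constraint in (1.2) forces $S=f\,vv^\top$, where $v=(-\sin\phi,\cos\phi)$. Since $|S'|^2=f'^2+2\phi'^2f^2$,
$$\Lambda=\inf\Big\{\int A\big(\tfrac12f'^2+\phi'^2f^2\big)\,d\Pi:\int f^2\,d\Pi=1\Big\}.$$
Thus $\Lambda$ is the ground-state energy of $-\mathcal L+A\phi'^2$, in agreement with Section 2.1.

Now take $g(x)=(1,\tanh x)/\sqrt2$. Conditions (M) and (N) hold, and $\phi'(x)=1/\cosh2x$. For an Ornstein–Uhlenbeck process with $A=1$, the choice $f=1$ gives $\Lambda<1$, whatever the speed of mean reversion. A horizon of $\log n$ is therefore too short for (1.1). For least squares, a horizon of one is enough.

**Proposition 4.5.** *Let $g(x)=(1,\tanh x)/\sqrt2$, $nh\ge1$ and $n\ge40$. The batch least-squares estimator $\hat\theta_n$ satisfies*
$$\mathbf E|\hat\theta_n-\theta^\star|^2\le C(n^{-1}+h^{1+\beta}).$$

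*Proof.* We have $\hat\theta_n-\theta^\star=G_n^{-1}n^{-1}\sum_i\xi_i$, where $G_n:=n^{-1}\sum_iH(Y_{i-1})$. By Lemma 2.1 and the inequalities of Burkholder and Hölder, it suffices to bound $\mathbf E\lambda_{\min}(G_n)^{-4}$.

Let $L:=\lfloor n/20\rfloor\ge n/40$. For $0\le j<L$, consider the twenty points $Y_{j+kL}$, $0\le k\le19$. Let $D_j$ be their diameter and $Z_j$ their largest absolute value. Put $\lambda_j:=\lambda_{\min}\big(\sum_kH(Y_{j+kL})\big)$.

Since $\det(H(x)+H(y))=(\tanh x-\tanh y)^2/4$, we have $\lambda_j\ge e^{-4Z_j}D_j^2/8$. As $Lh\ge1/40$, (E3) gives $\mathbf P(D_j\le t)\le(Ct)^{19}$, so $\mathbf ED_j^{-16}\le C$. By (E1) and the Cauchy–Schwarz inequality, $\mathbf E\lambda_j^{-4}\le C$.

Finally, $\lambda_{\min}(G_n)\ge(40L)^{-1}\sum_j\lambda_j$, and Jensen's inequality gives the required bound. ∎

## 5. Discussion

We comment on what the results cover and what they leave open.

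**The exact constant.** We identify $\Lambda$ for the mean squared error of the last iterate, with a stationary reversible process and deterministic non-increasing rates in $[0,1]$. The tuning in Theorem 4.2 depends on $(a,b)$, whereas that in Theorem 4.1 does not. For non-reversible processes and general admissible rates, we obtain the order $\log n$ of the threshold but not its constant. For averaged iterates, our lower bounds are those of Remark 1 and Theorem 4.4.

**Choice of model.** A fixed preconditioner amounts to a change of basis in the model. It can change $\Lambda$, but Theorem 4.1(ii) still applies. Adding basis functions cannot increase $\Lambda$, because a feasible $S$ in (1.2) can be padded with zeros.

**Other algorithms.** The lower bounds rest on the fact that each update lies in the range of the current $\Phi^\top$. Experience replay, as in Bresler et al. (2020), does not have this property. We do not know how small a replay buffer can restore the rate $\sqrt n$ on a bounded horizon.

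## 6. Conclusion

Online gradient descent can estimate a correctly specified diffusion coefficient with mean squared error $O(1/n)$, but it needs a horizon of order $\log n$ to do so. For reversible diffusions and non-increasing learning rates, the threshold is exactly $\Lambda^{-1}\log n$. Batch least squares can reach the same risk on a bounded horizon, so the requirement comes from the algorithm.

## Appendix A. Proof of Lemma 2.1

By (E1), all moments of $Y_i$ are bounded uniformly in $i$. The first assertion therefore follows from (E4) and $\|\Phi\|\le1$.

For the second, put $D_t:=X_t-y$. Itô's formula gives
$$\mathbf E_y[D_hD_h^\top]-hA(y)=\int_0^h\mathbf E_y\big[A(X_t)-A(y)+b(X_t)D_t^\top+D_tb(X_t)^\top\big]\,dt.$$
By (2.1), $\chi|\theta^\star|^2\le\int|A|^2\,d\Pi\le d\kappa_0^2$. Hence $A$ is bounded in $C_b^2$ uniformly over $\mathcal S$. Itô's formula and the linear growth of $b$ then yield
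$$|\mathbf E_yA(X_t)-A(y)|+|\mathbf E_yD_t|\le Ct(1+|y|).$$
By (S) and (E4),
$$|\mathbf E_y[b(X_t)D_t^\top]|\le|b(y)|\,|\mathbf E_yD_t|+\kappa_1\mathbf E_y\big[|D_t|^{1+\beta}+|D_t|^2\big]\le Ct^{(1+\beta)/2}(1+|y|^2).$$
The Markov property now gives $|\mathbf E[\xi_i\mid\mathcal F_{i-1}]|\le Ch^{(1+\beta)/2}(1+|Y_{i-1}|^2)$, and the moment bounds complete the proof. ∎
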